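# Second-Order Bilevel Optimization with Noisy Hessians: A Near-Tight $\epsilon^{-3.5}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Liu, Chen and Lui (2026) showed that exact gradients and Hessians solve nonconvex-strongly-convex bilevel problems at the single-level rate $\tilde{\mathcal O}(\epsilon^{-1.5})$, and left the stochastic case open. We prove that this parity with single-level optimization fails under noise. We keep their smoothness assumptions and allow unbiased gradients and Hessians of bounded variance. For condition number $\kappa\ge8$, sufficiently small $\epsilon$ and high dimension, every randomized algorithm needs $\Omega(\kappa^6\epsilon^{-3.5})$ queries to find an $\epsilon$-stationary point. The single-level rate is $\epsilon^{-3}$. Our bound holds even if the upper level is noiseless and samples can be reused. We also give an algorithm that, for small $\epsilon$, matches it up to one logarithm, with the same dependence on every problem constant. The only noise level in the leading term is that of the lower-level Hessian.

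## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$

where $g$ is strongly convex in $y$. In hyperparameter tuning and meta-learning, both levels are expectations whose derivatives must be sampled. The gradient of $\varphi$ is

$$\nabla\varphi(x)=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf\quad\text{evaluated at }(x,y^*(x)).\tag{2}$$

Thus $\nabla^2\varphi$ involves third derivatives of $g$. The FSBA method of Yang et al. (2026) avoids them by applying cubic Newton steps to the penalty function of Kwon et al. (2023). It needs only $\tilde{\mathcal O}(\epsilon^{-1.5})$ exact gradients and Hessians, and its authors propose stochastic variants as future work.

For single-level problems, noisy Hessians give the rate $\epsilon^{-3}$ (Arjevani et al., 2020), compared with $\epsilon^{-3.5}$ for noisy gradients alone (Cutkosky and Mehta, 2020). Bilevel methods with rate $\tilde{\mathcal O}(\epsilon^{-3})$ exist (Khanduri et al., 2021; Yang et al., 2021), but they assume Lipschitz Hessians for the individual samples of $g$. This leads to our question:

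*Do fully second-order oracles still give the single-level rate when they are noisy?*

We show that they do not. With the constants defined in Section 2, the query complexity for small $\epsilon$ is, up to a factor $\log(1/\epsilon)$,

$$\mathcal N(\epsilon):=\Delta\,\sigma_g^2\,\nu^{1/2}\Big(\frac C\mu\Big)^{5/2}\Big(\frac\ell\mu\Big)^{7/2}\epsilon^{-7/2}.\tag{3}$$

Here $\sigma_g^2$ is the variance of the lower-level Hessian. Table 1 shows two consequences. Hessians of $f$, which distinguish the oracle of FSBA from that of implicit differentiation, do not improve the exponent. Third derivatives of $g$ with bounded variance do improve it, although FSBA shows that they are unnecessary without noise.

**Table 1.** Queries needed to find an $\epsilon$-stationary point, for small $\epsilon$. All constants other than $\mu=1/\kappa\le1/8$ equal one. The lower bound marked † is for zero-respecting algorithms.

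| Problem and oracle | Upper bound | Lower bound |
|---|---|---|
| Single-level, noisy 2nd | $\mathcal O(\epsilon^{-3})$ (Arjevani et al., 2020) | $\Omega(\epsilon^{-3})$† (same paper) |
| Bilevel, exact 2nd $(f,g)$ | $\tilde{\mathcal O}(\kappa^3\epsilon^{-1.5})$ (Yang et al., 2026) | $\Omega(\epsilon^{-1.5})$ (Carmon et al., 2020) |
| Bilevel, noisy 1st $(f)$ + 2nd $(g)$ | $\tilde{\mathcal O}(\kappa^6\epsilon^{-3.5})$ (Cor. 4.3) | $\Omega(\kappa^6\epsilon^{-3.5})$ (Thm. 3.4) |
| Bilevel, noisy 2nd $(f,g)$ | $\tilde{\mathcal O}(\kappa^6\epsilon^{-3.5})$ (Thm. 4.2) | $\Omega(\kappa^6\epsilon^{-3.5})$ (Thm. 3.4) |
| Bilevel, noisy 2nd $(f)$ + 3rd $(g)$ | $\tilde{\mathcal O}(\epsilon^{-3})$ for fixed $\kappa$ (Cor. 4.3) | |

The closest stochastic lower bounds concern other models. Chen et al. (2026) prove $\Omega(\kappa^4\epsilon^{-4})$ for Hessian-vector products when $\nabla^2f$ need not be Lipschitz. Kwon et al. (2024), Gu et al. (2026), Zhang et al. (2026) and Pan and Yang (2026) treat gradient oracles. To our knowledge, the best exponent previously available in our setting is the single-level exponent $3$.

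Our proof borrows zero-chains and random rotations from Carmon et al. (2020), and Bernoulli masking from Arjevani et al. (2023). Hiding a chain near the lower-level solution goes back to Kwon et al. (2024), and amplifying it through the lower-level conditioning appears in Chen et al. (2026). Our main new ingredient is a zero-chain built from a smoothed search tree, which can be placed in a lower level with Lipschitz third derivatives. Wu et al. (2026) use hierarchical instances for a different purpose, namely reducing the dimension.

**Paper organization.** Section 2 fixes the model. Section 3 gives the lower bound, Section 4 gives the upper bounds, and Section 5 concludes. The proofs are in Appendices B and C.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $D^i$ for the $i$-th derivative, and $z=(x,y)$. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms. The symbol $\mathcal O_*$ hides dependence on the constants in the next two assumptions, but never on $\epsilon$ or the dimension. "Small $\epsilon$" means below a threshold that depends only on those constants.

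**Assumption 2.1.** For positive constants $\mu,C,\ell,\rho,\nu,\Delta$:

- (a) $g(x,\cdot)$ is $\mu$-strongly convex and $f$ is $C$-Lipschitz.
- (b) $\nabla f,\nabla g$ are $\ell$-Lipschitz and $\nabla^2f,\nabla^2g$ are $\rho$-Lipschitz.
- (c) $D^3g$ is $\nu$-Lipschitz.
- (d) $\varphi(0)-\inf\varphi\le\Delta$ and $\|y^*(0)\|\le1$.

Parts (a)–(c) are the conditions of Yang et al. (2026). We put $\kappa:=\ell/\mu$ and $B:=C/\mu$. When $C=\ell=\rho=\nu$, both equal the condition number of that paper.

**Assumption 2.2.** A query at $z$ draws a fresh sample $\xi$ and returns the gradients and Hessians at $z$ of sample functions $f(\cdot;\xi)$ and $g(\cdot;\xi)$. These are unbiased, both gradients have variance at most $\sigma_1^2$, and

$$\mathbb E\|\nabla^2f(z;\xi)-\nabla^2f(z)\|^2\le\sigma_f^2,\qquad \mathbb E\|\nabla^2g(z;\xi)-\nabla^2g(z)\|^2\le\sigma_g^2.$$

**Definition 2.3.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla\varphi(x)\|\le\epsilon$. It is an *$(\epsilon,\tau)$-second-order stationary point* (SOSP) if also $\nabla^2\varphi(x)\succeq-\tau I$.

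To measure the smoothness of a function $G$ at scale $s$, we use the pointwise quantity

$$[G]_s:=\sum_{i=0}^4\frac{s^i}{i!}\|D^iG\|.$$

Leibniz's rule gives $[G_1G_2]_s\le[G_1]_s[G_2]_s$. We also fix three smooth scalar functions.

- The step $\psi$ is $0$ on $(-\infty,1]$, is $1$ on $[2,\infty)$, and equals $(1+e^{1/(s-1)-1/(2-s)})^{-1}$ for $1<s<2$. Differentiation gives $\psi'\ge8\psi(1-\psi)\ge4\min\{\psi,1-\psi\}$.
- The cutoff is $\chi(s):=1-\psi(|s|)$.
- The logistic function $\Lambda(s):=(1+e^{-s})^{-1}$ satisfies $\Lambda'\ge1/10$ on $[-1,2]$.

## 3 A Lower Bound for Stochastic Fully Second-Order Methods

We place a hard function $H(u)$ in the lower level through a term $\zeta\chi(\zeta/r)H(u)$, where $\zeta$ is a scalar variable. The optimal $\zeta$ then reproduces $H$. The term lives in a layer of thickness $r\asymp\sqrt\epsilon$, so its Hessian is only as large as the *gradient* of $H$, and is easy to hide in noise.

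The difficulty is that its fourth derivative in $\zeta$ has size $|H|/r^3$. A standard chain, whose range is proportional to its length, therefore violates Assumption 2.1(c). We build a chain that splits into pieces of size $6^j$, each smooth at scale $2^j$. Every piece gets its own layer, and the fourth derivatives are summable because $6<2^3$.

### 3.1 The Search-Tree Function

Take the complete ordered $6$-ary tree of height $k$. Number its nodes $1,\dots,M$ in post-order, so that the root is $M$. Let $h(a)$ be the height of node $a$, and let $a_1<\dots<a_T$ be the leaves, where $T=6^k$.

Given $t\in\mathbb R^M$, mark each non-root node $a$ independently with probability $q_a:=\psi(t_a/2^{h(a)})$. A search starts at the root. It inspects the children of its current node in order and enters the first unmarked one. It stops if there is none.

Let $\omega_a(t)$ and $\pi_a(t)$ be the probabilities that the search enters $a$ and stops at $a$. Explicitly, $\omega_M=1$, and if $a$ has children $b_1,\dots,b_6$, then

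$$\omega_{b_i}=\omega_a\,q_{b_1}\cdots q_{b_{i-1}}(1-q_{b_i}),\qquad \pi_a=\omega_a\,q_{b_1}\cdots q_{b_6}.\tag{4}$$

For a leaf, $\pi_a=\omega_a$. Define

$$V_a:=2\sum_{b\ge a}5^{h(b)},\qquad \Gamma_a(t):=4^{h(a)}\pi_a(t)\,\Lambda\big(t_a/2^{h(a)}\big),\qquad F:=\sum_a(V_a\pi_a-\Gamma_a).$$

We call $\Gamma_a$ the *guide* of $a$. While $t_a<1$, it is the only term that depends on $t_a$.

Write $a^+$ for the parent of $a$, set $V_{M^+}:=0$, and let

$$F_j:=\sum_{h(a)=j}\big((V_a-V_{a^+})\,\omega_a-\Gamma_a\big).$$

**Lemma 3.1.** *The following hold on all of $\mathbb R^M$.*

- *(a) $F=\sum_{j=0}^kF_j$ and $0\le F\le12\cdot6^k$.*
- *(b) $[F_j]_{2^j}=\mathcal O(6^j)$ and $\sum_{m=1}^T[\Gamma_{a_m}]_1=\mathcal O(1)$.*
- *(c) For $a\ge2$, the product $\pi_a$ contains the factor $q_{a-1}$.*

The next lemma shows that the gradient stays large until the last coordinate is reached.

**Lemma 3.2.** *If $\gamma\in[\frac1{200},\frac1{100}]$ and $t_M\le2$, then $\|\nabla F(t)+\gamma t\|\ge\frac1{200}$.*

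### 3.2 The Bilevel Instance

For absolute constants $c_0,c_1,c_2$, let $\alpha:=c_0\nu/\mu$ and

$$r:=\Big(\frac{4800\,\epsilon}{C\alpha\kappa}\Big)^{1/2},\quad k:=\Big\lfloor\log_6\frac{\Delta}{7C\alpha r^3}\Big\rfloor,\quad R:=c_13^k,\quad p:=\Big(\frac{c_2\nu r^2}{\sigma_g}\Big)^2.\tag{5}$$

Let $U\in\mathbb R^{d_x\times M}$ have orthonormal columns $U_a$. For $w\in\mathbb R^{d_x}$ and a function $G$ on $\mathbb R^M$, put

$$\tilde G(w):=\chi(\|w\|/R)\,G(U^\top w),\qquad P(w):=\frac{R^2}{100}\Big(\sqrt{1+\|w\|^2/R^2}-1\Big).$$

The lower-level variable is $y=(u,\zeta)\in\mathbb R^{d_x}\times\mathbb R$. Let $H_j(u):=\alpha r^3\tilde F_j(u/r)$. For an integer $J\ge1$, we put the $J$ finest pieces in $g$ and the rest in $f$:

$$g(x,y):=\mu\|y\|^2-\frac\ell2\langle x,u\rangle-2\mu\sum_{j<J}\zeta\,\chi\Big(\frac{\zeta}{2^jr}\Big)H_j(u),\tag{6}$$

$$f(x,y):=\frac C2\Big(\zeta+\alpha r^3P(u/r)+\sum_{j\ge J}H_j(u)\Big).\tag{7}$$

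The guide of leaf $a_m$ contributes to $g$ the term

$$E_m:=2\mu\alpha r^3\,\zeta\chi(\zeta/r)\,\tilde\Gamma_{a_m}(u/r).$$

A sample $\xi$ consists of $T$ independent Bernoulli$(p)$ bits, and

$$f(\cdot;\xi):=f,\qquad g(\cdot;\xi):=g+\sum_{m=1}^T\Big(\frac{\xi_m}p-1\Big)E_m.\tag{8}$$

**Lemma 3.3.** *Let $\kappa\ge8$ and $\sigma_1,\sigma_g>0$. One can choose $c_0,c_1,c_2$ and $J=\mathcal O_*(1)$ so that the following hold for small $\epsilon$ and every $U$.*

- *(a) The instance (6)–(8) satisfies Assumptions 2.1 and 2.2.*
- *(b) Let $w=\kappa x/(4r)$. If $\|w\|>2R$ or $|\langle U_M,w\rangle|<1$, then $\|\nabla\varphi(x)\|\ge2\epsilon$.*

### 3.3 Complexity Analysis

Each of the $T$ leaves delays an algorithm by about $1/p$ queries. This gives our main result.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Fix the constants of Assumptions 2.1 and 2.2, with $\kappa\ge8$ and $\sigma_1,\sigma_g>0$, and let $\epsilon$ be small. For every randomized algorithm making at most $c\,\mathcal N(\epsilon)$ queries, there is an instance satisfying both assumptions, of dimension polynomial in $1/\epsilon$, on which its output $\hat x$ obeys*

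$$\mathbb P\big(\|\nabla\varphi(\hat x)\|\ge2\epsilon\big)\ge0.9.$$

*This remains true if $f$ is noiseless, earlier samples may be reused at new points, and each query returns the values and all derivatives of the sample functions.*

The same bound applies to finding an $(\epsilon,\tau)$-SOSP, for every $\tau$.

**Remark 3.5.** Bounded Hessian variance makes the sample gradients mean-square Lipschitz. In single-level optimization, this property and two queries per sample give the rate $\epsilon^{-3}$ (see Arjevani et al., 2023). Theorem 3.4 shows that they do not suffice for (1). The per-sample Hessian assumption of variance-reduced bilevel methods therefore cannot be replaced by Assumption 2.1.

## 4 Stochastic Methods with Matching Complexity

### 4.1 The Tracked Implicit Differentiation Method

For $v\in\mathbb R^{d_y}$, write $\bar v:=(0,v)$ and

$$e(z,v)=(e_x,e_y):=\nabla f(z)+\nabla^2g(z)\bar v.$$

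If $y=y^*(x)$ and $e_y=0$, then $e_x=\nabla\varphi(x)$. Our method solves these two equations approximately, and updates its estimates by increments as it moves. The following lemma adapts the variance reduction of Arjevani et al. (2020) to biased increments and high probability.

**Lemma 4.1.** *Let $\Psi$ be a vector-valued map, queried along an adaptively chosen path with at most $K$ moves. Suppose that:*

- *(i) at each point, we can draw unbiased estimates of $\Psi$ with variance at most $\sigma^2$;*
- *(ii) move $i$ has a known weight $\theta_i\ge0$, and if $\theta_i\le1$, we can draw estimates of the change in $\Psi$ with variance at most $\sigma^2\theta_i^2$ and bias at most $\delta\theta_i/6$.*

*Then an online tracker reports all values of $\Psi$ to accuracy $\delta$ with probability at least $0.99$. Its number of draws is*

$$\mathcal O\Big(\big(K+(1+\sigma^2/\delta^2)(1+\textstyle\sum_i\theta_i)\big)\log(K+2)\Big).$$

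Set

$$\ell_1:=\ell+2\rho B,\qquad \delta:=\frac{\epsilon}{100\kappa},\qquad \delta':=\frac{\mu\delta}{5\ell_1},\qquad \eta:=\frac{\epsilon}{16\kappa^2\ell_1}.$$

We track $\nabla_yg$ to accuracy $\delta'$. We track $\nabla f$ and $\nabla^2g\,\bar v$ separately to accuracy $\delta$, and call the sum of these two reports $\hat e$.

The routine $\mathrm{Descend}(\tau)$ receives gradient estimates $m$. While $\|m\|>4\tau$, it takes the step $-(\tau/\ell)\,m/\|m\|$ and requests a new estimate.

**Algorithm 1 (Tracked Implicit Differentiation).** Start from $x=0$ and $y=v=0$, and repeat:

1. Update $y$ by $\mathrm{Descend}(\delta')$, using the reports of $\nabla_yg$.
2. Update $v$ by $\mathrm{Descend}(2\delta)$, using $\hat e_y$.
3. If $\|\hat e_x\|\le\epsilon/2$, return $x$. Otherwise set $x\leftarrow x-\eta\,\hat e_x/\|\hat e_x\|$.

Hessian samples give unbiased estimates of every increment except the change of $\nabla^2g(z)\bar v$ in $z$. For that one we use a secant over a distance of order $\sqrt\epsilon$, in the spirit of the extrapolation of Cutkosky and Mehta (2020). Appendix C.2 specifies the estimators.

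### 4.2 Convergence Analysis

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, for small $\epsilon$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $0.9$. Its number of queries is*

$$\big(\mathcal O(\mathcal N(\epsilon))+\mathcal O_*(\epsilon^{-3})\big)\log(1/\epsilon).$$

For $\sigma_g>0$ and small $\epsilon$, the first term dominates and matches Theorem 3.4. Changing the estimators covers neighboring models.

**Corollary 4.3.** *Theorem 4.2 has the following variants.*

- *(a) Without Hessians of $f$, the bound increases by $\mathcal O(\Delta\sigma_1^2\rho^{1/2}\kappa^{7/2}\epsilon^{-7/2}\log(1/\epsilon))$.*
- *(b) If unbiased samples of $D^3g$ with variance $\mathcal O_*(1)$ are also available, then $\mathcal O_*(\epsilon^{-3}\log(1/\epsilon))$ queries suffice.*
- *(c) For minimax problems, where $g=-f$ and $f$ is not assumed Lipschitz, $\mathcal O_*(\epsilon^{-3}\log(1/\epsilon))$ queries suffice.*

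### 4.3 Second-Order Stationary Points

The exponent $3.5$ is also attainable for the solution concept of Yang et al. (2026). We use a mini-batch version of their Hessian estimator with penalty of order $\epsilon^{-1/2}$, and estimate the gradient from (2).

**Theorem 4.4.** *Under Assumptions 2.1 and 2.2, for small $\epsilon$, an $(\epsilon,\mathcal O_*(\sqrt\epsilon))$-SOSP can be found with probability at least $0.9$ using $\mathcal O_*(\epsilon^{-3.5}\log^2((d_x+d_y)/\epsilon))$ queries.*

## 5 Conclusion

For small $\epsilon$, we determined the dimension-free complexity of finding stationary points of bilevel problems from noisy gradients and Hessians, up to one logarithm. The exponent is $3.5$, whereas single-level and minimax problems admit exponent $3$. No stochastic variant of FSBA can close this gap under bounded variance alone.

## A Future Directions

- The noise in (8) has bounded variance, but it is occasionally large and the samples need not be convex. Our lower bound does not cover uniformly bounded noise or strongly convex samples.
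- We have not optimized the threshold on $\epsilon$, the $\epsilon^{-3}$ term in Theorem 4.2, or the constants in Theorem 4.4.

## B The Proof of Section 3

### B.1 The Proof of Lemma 3.1

**(a)** The number $V_a$ is the sum of $V_b-V_{b^+}$ over $b=a$ and the ancestors $b$ of $a$. Also, $\omega_b$ is the sum of $\pi_a$ over the subtree of $b$. Hence $\sum_aV_a\pi_a=\sum_b(V_b-V_{b^+})\omega_b$, which gives the decomposition.

Let $S$ be the node where the search stops. Then

$$F(t)=\mathbb E\,W_S(t),\qquad W_a(t):=V_a-4^{h(a)}\Lambda(t_a/2^{h(a)}).\tag{9}$$

The range of $F$ follows from $0\le W_a\le V_1=2\sum_{j=0}^k6^{k-j}5^j\le12\cdot6^k$.

**(b)** Fix $j$ and take all brackets at scale $2^j$. A non-root node $b$ of height $i\ge j-1$ satisfies

$$[q_b]+[1-q_b]\le1+c'2^{j-i}$$

for an absolute constant $c'$, since the zeroth-order terms sum to one. Applying this six times in (4), we obtain for every node $a$ of height $i+1$

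$$[\pi_a]+\sum_{b\text{ child of }a}[\omega_b]\le(1+c'2^{j-i})^6\,[\omega_a].$$

Induction from the root gives

$$\sum_{h(a)=j}[\omega_a]\le\prod_{i\ge j}(1+c'2^{j-i})^6=\mathcal O(1).$$

One more application gives $\sum_{h(a)=j}[\pi_a]=\mathcal O(1)$. For $j=0$ this follows instead from $\pi_a=\omega_a$. Therefore $\sum_{h(a)=j}[\Gamma_a]=\mathcal O(4^j)$.

For a non-root node $a$ of height $j$, the nodes $b$ with $a\le b<a^+$ lie in six subtrees of height $j$. Thus $0\le V_a-V_{a^+}\le72\cdot6^j$, and this bound also holds at the root. Both claims follow.

**(c)** If $a$ is internal, then $a-1$ is its last child. If $a$ is a leaf, then $a-1$ is the sibling immediately before $a$ or before an ancestor of $a$. In both cases (4) gives the claim. ∎

### B.2 The Proof of Lemma 3.2

Let $\tau_b$ be the probability that the search inspects $b$, with $\tau_M=0$. Let $j=h(b)$. Whether $b$ is inspected does not depend on its own mark. Suppose that it is inspected.

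- If $b$ is unmarked, then $S\le b$, so $W_S\ge V_b-4^j$.
- If $b$ is marked, then $S>b$, so $W_S\le V_{b+1}=V_b-2\cdot5^j$.

Marking an inspected node therefore lowers $W_S$ by at least $5^j$. Marking an uninspected node changes nothing. Differentiating (9), we get

$$\partial_bF\le-\tau_b\,(5/2)^j\,\psi'(t_b/2^j)-\pi_b\,2^j\Lambda'(t_b/2^j)\le0.\tag{10}$$

Suppose, for a contradiction, that $|\partial_bF+\gamma t_b|<1/200$ for all $b$. Put $\beta_b:=\min\{q_b,1-q_b\}$. If $\tau_b\ge1/2$ and $\beta_b>0$, then $t_b<2^{j+1}$, and (10) gives

$$2(5/2)^j\beta_b\le\frac1{200}+\frac{2^{j+1}}{100}\le\frac{2^j}{40}.$$

Thus $\tau_b\ge1/2$ implies $\beta_b\le(4/5)^j/80$.

Follow the run of the search in which every inspection has its more likely outcome, breaking ties arbitrarily. It inspects at most six nodes of each height. By induction along this run, the random search deviates from it with probability at most

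$$6\sum_{j\ge0}\frac{(4/5)^j}{80}=\frac38.$$

Indeed, this bound on earlier deviations ensures $\tau_b\ge1/2$ at the next inspection.

Let the run stop at node $a$, of height $j$. Then $\pi_a\ge1/2$. Also $t_a\le2^{j+1}$, because either $q_a\le1/2$ or $a=M$. If $t_a\le-1$, then (10) gives $\partial_aF+\gamma t_a\le-1/200$. Otherwise $t_a/2^j\in[-1,2]$, and

$$\partial_aF+\gamma t_a\le-\frac{2^j}{20}+\frac{2^j}{50}<-\frac1{200}.$$

Both cases contradict our supposition. ∎

### B.3 The Proof of Lemma 3.3

Take $c_1\ge1$. Then $R\ge2^k$, so Lemma 3.1(b) also holds for $\tilde F_j$ and $\tilde\Gamma_{a_m}$, with absolute constants independent of $c_1$. As $\epsilon\to0$, we have $r\to0$ and $k\to\infty$, while $J$ will stay fixed.

**The upper level.** Write $f=\frac C2(\zeta+A(u))$, and take $\epsilon$ small enough that $k\ge J$. Since $\|D^iP\|=\mathcal O(R^{2-i})$ for $1\le i\le3$,

$$\|DA\|=\mathcal O(\alpha r^23^k),\quad\|D^2A\|=\mathcal O\big(\alpha r(3/2)^k\big),\quad\|D^3A\|=\mathcal O\big(\alpha(3/4)^J\big).$$

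Choose $J=\mathcal O_*(1)$ so that $\|D^3f\|\le\rho$. The first two bounds tend to zero, because $6^k=\mathcal O_*(r^{-3})$, $3<6^{2/3}$ and $3/2<6^{1/3}$. Hence $\|Df\|\le C$ and $\|D^2f\|\le\ell$ for small $\epsilon$.

**The lower level.** At scale $2^jr$ we have

$$[\zeta\chi(\zeta/(2^jr))]=\mathcal O(2^jr),\qquad [H_j]=\mathcal O(\alpha r^36^j).$$

For $i\le4$, the $i$-th derivative of the last term of (6) therefore has norm

$$\mathcal O\Big(c_0\,\nu\,r^{4-i}\sum_{j<J}(12/2^i)^j\Big).$$

For $i=4$ the sum is at most $4$, so a small absolute $c_0$ gives $\|D^4g\|\le\nu$. For $i=2,3$ the bound tends to zero. The quadratic part of (6) is $2\mu$-strongly convex in $y$, and its Hessian has norm at most $2\mu+\ell/2\le3\ell/4$. Parts (a)–(c) of Assumption 2.1 follow.

**The noise.** The estimates from (8) are unbiased. Lemma 3.1(b) gives $\sum_m\|D^iE_m\|\le c_2\nu r^{4-i}$ for $i\le2$ and an absolute constant $c_2$. By Minkowski's inequality,

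$$\big(\mathbb E\|D^ig(z;\xi)-D^ig(z)\|^2\big)^{1/2}\le p^{-1/2}c_2\nu r^{4-i}=\sigma_gr^{2-i}.$$

For small $\epsilon$ we have $p\le1$ and $\sigma_gr\le\sigma_1$, so Assumption 2.2 holds.

**The hyper-objective.** Let $H:=\sum_{j<J}H_j$. For $|\zeta|<r$, the equation $\nabla_yg=0$ reads

$$\zeta=H(u),\qquad u=\frac\kappa4x+H(u)\nabla H(u).$$

We have $\|D^iH\|=\mathcal O_*(r^{3-i})$. For small $\epsilon$, this gives $|H|<r$, $\|H\nabla H\|\le r$ and $\|D(H\nabla H)\|\le1/2$. The system has a solution $(u^*,\zeta^*)$ by contraction, and it equals $y^*(x)$ by strong convexity.

Consequently $\|y^*(0)\|\le2r\le1$, and the singular values of $Du^*$ are at least $\kappa/6$. With $w^*:=u^*/r$ and $\Phi:=P+\tilde F$, we also have

$$\Big\|w^*-\frac{\kappa x}{4r}\Big\|\le1,\qquad\varphi(x)=\frac C2\alpha r^3\,\Phi(w^*).$$

The function $\Phi$ is nonnegative, and it is at most $13\cdot6^k$ on the unit ball. The choice of $k$ gives $\varphi(0)-\inf\varphi\le\Delta$, which completes (a).

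For (b), we show that $\|\nabla\Phi(w^*)\|\ge1/200$.

- If $\|w^*\|\ge R$, then $\|\nabla P(w^*)\|\ge R/200$, while $\|\nabla\tilde F\|=\mathcal O(3^k)$. A large absolute $c_1$ gives the claim.
- If $\|w^*\|<R$, then $\|w\|\le2R$, so $|\langle U_M,w\rangle|<1$. Hence $t:=U^\top w^*$ has $t_M\le2$. Moreover, $U^\top\nabla\Phi(w^*)=\nabla F(t)+\gamma t$ for some $\gamma\in[\frac1{200},\frac1{100}]$, so Lemma 3.2 applies.

Therefore $\|\nabla\varphi(x)\|\ge C\alpha\kappa r^2/2400=2\epsilon$. ∎

### B.4 The Proof of Theorem 3.4

By (5), $r^2=\Theta(\epsilon/(\nu B\kappa))$, and so

$$\frac Tp=\Theta\Big(\frac{\Delta}{\nu Br^3}\cdot\frac{\sigma_g^2}{\nu^2r^4}\Big)=\Theta(\mathcal N(\epsilon)).$$

It suffices to treat algorithms with $N:=\lfloor T/(20p)\rfloor$ queries. Let $d_x:=M+\lceil80(N+1)MR^2\rceil$ and draw $U$ uniformly. Draw independent samples $\xi^{(1)},\xi^{(2)},\dots$, and let each query name a point and any sample index. We condition on the internal randomness of the algorithm.

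**A simulated oracle.** The simulator keeps a stage $m$, initially $1$. It answers a query using (6)–(8) with $q_b$ replaced by $0$ for all $b\ge a_m$. It then advances to stage $m+1$ if the named sample has $\xi_m=1$. It halts if the stage exceeds $T$.

By Lemma 3.1(c), the replacement removes every guide $\Gamma_b$ with $b>a_m$. The guide $\Gamma_{a_m}$ occurs only in $g(\cdot;\xi)$, with coefficient $\xi_m/p$. An answer at stage $m$ therefore depends only on:

- the columns $U_b$ with $b<a_m$;
- the bits $\xi_1,\dots,\xi_m$ of the named sample;
- the column $U_{a_m}$, and this only if the stage advances.

**Progress is slow.** At stage $m$, the $m$-th bit of the named sample is either unread or already known to be zero. Each query thus advances the stage with conditional probability at most $p$. By Markov's inequality, the simulator halts with probability at most $Np/T\le1/20$.

**Hidden columns are not guessed.** Associate the vector $w=u/r$ with each query, and $w=\kappa\hat x/(4r)$ with the output. Call a vector produced at stage $m$ *lucky* if $\|w\|\le2R$ and $|\langle U_b,w\rangle|\ge1$ for some $b\ge a_m$.

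The event that a given vector is produced at stage $m$, and its value on that event, are determined by the samples and the columns before $a_m$. Given these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d_x-M$. Hence $\mathbb E\langle U_b,w\rangle^2\le\|w\|^2/(d_x-M)$. By Chebyshev's inequality and a union bound, some vector is lucky with probability at most

$$\frac{4R^2M(N+1)}{d_x-M}\le\frac1{20}.$$

**Comparison with the true oracle.** Consider a query at stage $m$ that is not lucky. In a neighborhood of it, either the radial cutoff vanishes or all $q_b$ with $b\ge a_m$ vanish. So the simulated and true answers agree to every order.

With probability at least $0.9$, the simulator does not halt and no vector is lucky. On this event the true and simulated runs coincide. Since $M\ge a_m$ at every stage $m\le T$, the output satisfies the condition of Lemma 3.3(b). Averaging over the internal randomness and then fixing a suitable $U$ proves the theorem. ∎

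## C The Proof of Section 4

### C.1 The Proof of Lemma 4.1

Let $\gamma:=\delta/24$, $n:=1+\lceil2\sigma^2/\gamma^2\rceil$ and $L:=\lceil\log_{3/2}(100(K+1))\rceil$. We run $L$ copies of the following procedure with independent draws.

An epoch starts by averaging $n$ estimates of $\Psi$. At move $i$, we add the average of $\lceil n\theta_i\rceil$ estimates of the change. If the total weight of the epoch would exceed $1$, we instead start a new epoch at the new point. There are at most $1+\min\{K,\sum_i\theta_i\}$ epochs, which gives the stated cost.

Within an epoch, the error of copy $l$ is a bias of norm at most $\delta/6$ plus a martingale $X^l$. Its conditional variance is at most $\sigma^2/n$ at the start and $\sigma^2\theta_i/n$ at move $i$. Let $\Sigma\le\gamma^2$ be the running sum of these bounds. The copies have conditionally independent increments, so

$$Z:=e^{-L\Sigma/\gamma^2}\prod_{l=1}^L\big(1+\|X^l\|^2/\gamma^2\big)$$

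is a nonnegative supermartingale that equals $1$ before the first draw of the epoch.

If at least half the copies have $\|X^l\|>4\gamma$, then $Z\ge(\sqrt{17}/\mathrm e)^L\ge(3/2)^L$. By the maximal inequality and a union bound over epochs, this ever happens with probability at most $0.01$.

Otherwise, more than half the copies are always within $\delta/3$ of $\Psi$. Following Nemirovski and Yudin (1983), we report a copy that lies within $2\delta/3$ of more than half the copies. Such a copy exists, and its error is at most $\delta$. ∎

### C.2 The Proof of Theorem 4.2

For $\|v\|\le2B$, the map $e(\cdot,v)$ is $\ell_1$-Lipschitz. At $z^*(x):=(x,y^*(x))$, formula (2) gives, for every $v$,

$$\nabla\varphi(x)=e_x-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}e_y,\qquad\text{so}\qquad\|\nabla\varphi(x)-e_x\|\le\kappa\|e_y\|.\tag{11}$$

The map $y^*$ is $\kappa$-Lipschitz by implicit differentiation. The vector $v$ that makes $e_y=0$ at $z^*(x)$ has norm at most $B$. Using this $v$ in (11) at another point $x'$ shows that $\nabla\varphi$ is $4\kappa^2\ell_1$-Lipschitz.

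We first assume that all reports are accurate.

**The inner loops.** Both loops minimize a $\mu$-strongly convex, $\ell$-smooth function. In the second loop it is

$$Q(v)=\tfrac12v^\top\nabla^2_{yy}g(z)v+\langle\nabla_yf(z),v\rangle.$$

The gradient error in $\mathrm{Descend}(\tau)$ is at most $\tau$, so each step lowers the function by at least $2\tau^2/\ell$. From an initial gradient norm $G$, the gap is at most $G^2/(2\mu)$. The loop therefore takes at most $\kappa G^2/(4\tau^2)$ steps and stays within $G/\mu$ of the minimizer. It ends with gradient norm at most $5\tau$. After both loops,

$$\|y-y^*(x)\|\le\delta/\ell_1,\qquad\|e_y\|\le10\delta,\qquad\|v\|\le(C+10\delta)/\mu\le2B.$$

**The outer loop.** By (11),

$$\|\hat e_x-\nabla\varphi(x)\|\le3\delta+11\kappa\delta\le0.14\,\epsilon.$$

A returned point is therefore $\epsilon$-stationary. Every other iteration lowers $\varphi$ by at least $0.36\,\eta\epsilon-2\kappa^2\ell_1\eta^2\ge\eta\epsilon/5$. So there are at most $5\Delta/(\eta\epsilon)$ outer steps.

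Let $z_i$ be the point after line 1 in iteration $i$. Then

$$\|z_{i+1}-z_i\|\le(1+\kappa)\eta+2\delta/\ell_1\le3\kappa\eta,\qquad\sum_i\|z_{i+1}-z_i\|\le\frac{15\kappa\Delta}\epsilon.\tag{12}$$

In the first iteration, both loops start with $G=\mathcal O_*(1)$. In later iterations, they start with $G\le5\delta'+\ell\eta$ and $G\le10\delta+3\ell_1\kappa\eta$ respectively, and both bounds are $\mathcal O_*(\epsilon)$. In total there are $\mathcal O_*(\epsilon^{-2})$ moves, each of length $\mathcal O_*(\epsilon)$.

We also have $\|v\|\le2B$ throughout. In the first iteration this follows from $Q(v)\le Q(0)$. Later it follows from $\|v\|\le B+G/\mu$.

We abort any run that violates these bounds on $v$, on the number and length of moves, or in (12). This makes the query budget deterministic and does not affect accurate runs.

**Tracking $\nabla f$ and $\nabla_yg$.** For a move from $z$ to $z+d$, sample the Hessian at a uniform point of the segment and multiply it by $d$. This estimates the change of the gradient without bias, with variance $\mathcal O_*(\|d\|^2)$. Apply Lemma 4.1 with $\theta=\|d\|$ and $\sigma=\mathcal O_*(1)$. The total weight is $\mathcal O_*(1/\epsilon)$, so the cost is $\mathcal O_*(\epsilon^{-3}\log(1/\epsilon))$.

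**Tracking $\nabla^2g(z)\bar v$.** This tracker is queried only at the points $z_i$, and each move changes either $v$ or $z$. Take $\sigma^2:=8B^2\sigma_g^2$, so that condition (i) of Lemma 4.1 holds.

For a move from $v$ to $v+d$, use $\nabla^2g(z;\xi)\bar d$ with weight $\theta=\|d\|/B$. This estimate is unbiased, and these weights sum to $\mathcal O_*(1/\epsilon)$.

For a move from $z$ to $z+d$, let $s:=\sqrt{\delta/(6\nu B)}$ and $\theta:=\|d\|/s$. With independent samples $\xi,\xi'$, use

$$\theta\,\big(\nabla^2g(z+d/\theta;\xi)-\nabla^2g(z;\xi')\big)\bar v.\tag{13}$$

Its variance is at most $\sigma^2\theta^2$. The derivative of $\nabla^2g(\cdot)\bar v$ is $2\nu B$-Lipschitz. For $\theta\le1$, the error bound for linear interpolation shows that the bias is at most $\nu Bs^2\theta(1-\theta)\le\delta\theta/6$. By (12), these weights sum to at most $15\kappa\Delta/(\epsilon s)$.

Apart from the factor $\log(1/\epsilon)$, this tracker therefore costs

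$$\mathcal O\Big(\frac{B^2\sigma_g^2}{\delta^2}\cdot\frac{\kappa\Delta}{\epsilon s}\Big)+\mathcal O_*(\epsilon^{-3})=\mathcal O(\mathcal N(\epsilon))+\mathcal O_*(\epsilon^{-3}).$$

All three trackers are accurate with probability at least $0.97$. ∎

### C.3 The Proof of Corollary 4.3

**(a)** The gradient $\nabla f$ is needed only at the points $z_i$. Track it by the analogue of (13), with $s=\sqrt{\delta/(3\rho)}$ and $\sigma^2=2\sigma_1^2$. The bias is at most $\rho s^2\theta/2=\delta\theta/6$. By (12), the new leading cost is $\mathcal O(\sigma_1^2\delta^{-2}\kappa\Delta/(\epsilon s))$ times the logarithm.

**(b)** Replace (13) by a sample of $D^3g[d,\bar v]$ at a uniform point of the segment. This is unbiased with variance $\mathcal O_*(\|d\|^2)$. We can then take $\sigma=\mathcal O_*(1)$ and total weight $\mathcal O_*(1/\epsilon)$.

**(c)** Here $\nabla_yf=-\nabla_yg$. With $v=0$, the vector $e_y$ vanishes at $z^*(x)$ and has norm at most $5\delta'\le\delta$ after line 1. Omit line 2 and the third tracker. The proof of Theorem 4.2 then applies with $B=0$. ∎

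### C.4 The Proof of Theorem 4.4

Let $g_\lambda:=g+f/\lambda$, with minimizer $y^*_\lambda(x)$ in $y$. The penalty function is $\mathcal L^*_\lambda=\lambda(\min_yg_\lambda-\min_yg)$. We use three known facts.

1. For $\lambda\ge2\kappa$, we have $\|\nabla^2\mathcal L^*_\lambda-\nabla^2\varphi\|=\mathcal O_*(1/\lambda)$, and $\nabla^2\mathcal L^*_\lambda$ is $\bar\rho$-Lipschitz with $\bar\rho=\mathcal O_*(1)$ (see Yang et al., 2026, Section 2). Letting $\lambda\to\infty$ shows that $\nabla^2\varphi$ is also $\bar\rho$-Lipschitz.
2. On a function with $\bar\rho$-Lipschitz Hessian and gap $\Delta$, cubic Newton with gradient error $\epsilon/192$ and Hessian error $\sqrt{\bar\rho\epsilon}/48$ finds an $(\epsilon,\sqrt{\bar\rho\epsilon})$-SOSP in $\mathcal O_*(\epsilon^{-1.5})$ steps (Luo et al., 2022, Theorem 1).
3. The average of $n$ independent centered symmetric $d\times d$ matrices with $\mathbb E\|X\|^2\le\sigma^2$ has mean squared norm $\mathcal O(\sigma^2\log(2d)/n)$. This follows from symmetrization and the matrix Rademacher bound (Tropp, 2016).

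With the Schur complement $\mathcal S(A):=A_{xx}-A_{xy}A_{yy}^{-1}A_{yx}$, we have

$$\nabla^2\mathcal L^*_\lambda(x)=\lambda\Big(\mathcal S\big(\nabla^2g_\lambda(x,y^*_\lambda)\big)-\mathcal S\big(\nabla^2g(x,y^*)\big)\Big).\tag{14}$$

Choose $\lambda=\mathcal O_*(\epsilon^{-1/2})$ so that the error in Fact 1 is at most $\sqrt{\bar\rho\epsilon}/96$. Both $g$ and $g_\lambda$ are $\mu/2$-strongly convex in $y$.

Suppose that we estimate both minimizers, and the derivatives at the estimated points, to accuracy $\beta\epsilon$. The error in (2) is then $\mathcal O_*(\beta\epsilon)$, and the error in (14) is $\mathcal O_*(\lambda\beta\epsilon)$. For a small $\beta$ independent of $\epsilon$, Fact 2 applies to $\varphi$.

It remains to count queries. The gradient and Hessian of $\varphi$ are $\mathcal O_*(1)$, so each cubic step has length $\mathcal O_*(1)$. All iterates and the corresponding minimizers thus have norm $\mathcal O_*(\epsilon^{-1.5})$. Gradient descent from zero, with gradient errors a sufficiently small multiple of $\epsilon$, finds each minimizer in $\mathcal O_*(\log(1/\epsilon))$ steps.

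By averaging and the majority selection of Appendix C.1, a gradient estimate with failure probability $\epsilon^2$ costs $\mathcal O_*(\epsilon^{-2}\log(1/\epsilon))$ queries. By Fact 3, a Hessian estimate costs an additional factor $\mathcal O(\log(d_x+d_y))$. Each cubic step uses $\mathcal O_*(\log(1/\epsilon))$ gradient estimates and $\mathcal O(1)$ Hessian estimates. Summing over the $\mathcal O_*(\epsilon^{-1.5})$ steps and taking a union bound proves the theorem. ∎
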